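# A Sixth-Order Barrier for Derandomizing Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely one fixed sequence of epoch orders can imitate random reshuffling, as measured by the expected test loss of SGD at a small learning rate $\eta$. For any number of epochs and infinitely many trainset sizes, we construct a sequence whose learning curve matches random reshuffling's through order $\eta^6$ on every loss landscape. We prove that no sequence matches through order $\eta^7$. Both results rest on an exact description of what the test loss can detect about the order of the data. We also show that shuffling first matters at order $\eta^4$, through Spearman's and Kendall's rank correlations.

## 1. Introduction

Random reshuffling (RR) visits the $N$ training samples in a fresh random order in each epoch. Theory averages over these orders, but a run with a fixed seed uses just one sequence of them. Since the expected test loss already averages over i.i.d. trainsets, the randomness of the data might substitute for the randomness of the orders. Is some single seed indistinguishable from the average of all seeds?

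The diagram calculus of Anonymous (n.d.) shows that, to order $\eta^2$, every seed is. We find where this stops. Every seed works through order 3. Orders given by random binary matrices usually work through order 5. A more delicate construction works **through order 6**, and **nothing works through order 7**.

Beyond these orders we determine the best possible size of the error. Write each Taylor term as a power of the physical time $\eta N$ times a function of $N$. A typical seed misses RR by $N^{-3/2}$. Suitable seeds miss by **$O(N^{-3})$ in every term**, and this is optimal.

Our main tool is a converse to the diagram expansion. Diagrams that differ only in their root have equal values, so the test loss might be blind to some of the combinatorial counts that enter it. We show that it determines all of them.

### 1.1. Related Work

Anonymous (n.d.) expands the test loss in $\eta$, proves that inter-epoch shuffling is invisible to second order, and describes its effect as third order; see also Tenka (2020). We show that the third-order effect is zero. Smith et al. (2021) and Beneventano (2023) expand the mean RR iterate on a fixed trainset.

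Others design orders to optimize faster than RR, using gradient information (Lu et al., 2022) or reversal (Rajput et al., 2022; Shaw & Whalley, 2025). Nguyen et al. (2026) show that averaging an epoch with its reverse removes the dependence on order through $\eta^2$. De Sa et al. (2026) compare standard schemes exactly on Gaussian least squares. We instead compare all schemes on all smooth landscapes.

The closest results are combinatorial. A permutation is *$k$-balanced* if it contains all $k!$ patterns equally often. Answering questions of Cooper & Petrarca (2008), Beniamini et al. (2023) construct 3-balanced permutations of every admissible length and prove that 4-balanced ones do not exist. In our setting, 3-balance is part of the order-6 conditions for two epochs, and 4-balance is part of the order-8 conditions. On a sparser set of lengths, we meet all the order-6 conditions for any number of epochs. We also find an obstruction one order sooner, which closes the gap.

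We borrow several tools: decks from sequence reconstruction (Krasikov & Roditty, 1997), digital nets and their dual lattices (Niederreiter, 1992), limited independence from linear algebra (Alon et al., 1986), and the idea of absorbing a final error with pre-installed switches (Rödl et al., 2006).

## 2. Background and Notation

### 2.1. The Terrain: Landscapes

A *landscape* is an initial point $\theta_0\in\mathbb R^p$ together with a random smooth function, each of whose derivatives is bounded near $\theta_0$ by a deterministic constant. The losses $l_1,\dots,l_N$ are i.i.d. copies of this function, with mean $l$.

A *schedule* is a word $w\in[N]^T$, possibly random but independent of the data. It determines

$$\theta_t=\theta_{t-1}-\eta\nabla l_{w_t}(\theta_{t-1}),\qquad \mathcal L_w(\eta)=\mathbb E\,l(\theta_T).$$

We write $X_f$ for the operator $\nabla f\cdot\nabla$.

### 2.2. The Itinerary: Shuffles

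Throughout, $N,M\ge2$. A *shuffle* $\pi=(x_1,\dots,x_M)$ is a deterministic $M$-epoch schedule in which sample $u$ has position $x_e(u)\in\{0,\dots,N-1\}$ in epoch $e$. RR draws these bijections independently and uniformly.

We say that $\pi$ *emulates RR through order $d$* if, on every landscape and at the end of every epoch, the two expected test losses differ by $O(\eta^{d+1})$.

### 2.3. The Logbook: Decks

The *pattern* of times $t_1<\dots<t_k$ is the partition of $[k]$ that joins $i$ and $j$ when $w_{t_i}=w_{t_j}$. Its *length* is $k$. Let $c_P(w)$ be the expected number of sets of times with pattern $P$. The *$d$-deck* lists $c_P(w)$ for all $P$ of length at most $d$.

A *tie* is a pair of times $s<t$ with $w_s=w_t$. We will often use the following.

**Counting rule.** *A sum over $j$ ties, subject to order conditions on their endpoints, of a degree-$p$ monomial in those endpoints, is a linear function of the $(2j+p)$-deck. The coefficients do not depend on $N$ or $T$.*

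Indeed, since $t=\#\{r:1\le r\le t\}$, the sum counts $(2j+p)$-tuples of times defined by order and same-sample relations. Group these tuples by their underlying sets.

## 3. What the Test Loss Detects

### 3.1. Decks Are the Complete Invariant

**Key Lemma.** *Two schedules have test losses that agree through order $\eta^d$ on every landscape if and only if they have the same $d$-deck. It suffices to test convex landscapes of dimension at most $d+1$.*

Proofs are in the appendices.

### 3.2. The First Effect of Shuffling

Let $\rho_{ef}$ and $\tau_{ef}$ be the Spearman and Kendall correlations between $x_e$ and $x_f$. Put $Z_u=X_{l_u-l}$ and

$$\mathcal A=\mathbb E\big([Z_1,X_l]^2\,l\big)(\theta_0),\qquad \mathcal B=\mathbb E\big([Z_1,Z_2]^2\,l\big)(\theta_0).$$

**Proposition 1.** *Every shuffle satisfies*

$$\mathcal L_\pi-\mathcal L_{\rm RR}=\eta^4\sum_{e<f}\left(\frac{N(N^2-1)}{12}\,\mathcal A\,\rho_{ef}+\frac{N(N-1)}8\,\mathcal B\,\tau_{ef}\right)+O(\eta^5).$$

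**Corollary 1.** *Suppose $\theta_0$ is a local minimum of $l$. Then repeating one order maximizes the $\eta^4$ coefficient of the test loss. For even $M$, alternating an order with its reverse minimizes it.*

## 4. Consequences for Derandomization

### 4.1. Linear Shuffles

When $N=2^m$, identify samples and positions with $\mathbb F_2^m$ by binary expansion. A *linear shuffle* has $x_e(u)=A_eu$ for invertible binary matrices $A_e$.

**Proposition 2.** *Draw the $A_e$ independently and uniformly. With probability at least $1-(Mm)^4/(N-1)$, the resulting fixed shuffle emulates RR through order 5.*

### 4.2. The Barrier

**Theorem 1.**

*(a) No shuffle emulates RR through order 7.*

*(b) Fix $M$ and let $N=2^m$ with $m$ sufficiently large. The greatest order through which a shuffle emulates RR is 6 if $m\equiv0,1\pmod 6$, and 5 otherwise.*

For (a), we exhibit an order-7 statistic whose RR mean is $-(N+1)^2/36$, but which is a sum of squares on every shuffle that passes the order-4 test. For (b), a small symmetry group reduces all the conditions to two equations per pair of epochs, and we solve these exactly.

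### 4.3. All Orders at Once

Let $\Gamma_d(\pi)$ be the $\eta^d$ coefficient of $\mathcal L_\pi-\mathcal L_{\rm RR}$ after $M$ epochs.

**Theorem 2.** *Fix $M$.*

*(a) There are linear shuffles $\pi_N$, $N=2^m$, such that $\Gamma_d(\pi_N)=O(N^{d-3})$ for every $d$ and every landscape.*

*(b) No sequence of shuffles with $N\to\infty$ has $\Gamma_d=o(N^{d-3})$ for all $d\le8$ and all landscapes.*

The constants in (a) depend on $d$, $M$ and the landscape. For comparison, a typical draw from RR has $\rho_{ef}$ of size $N^{-1/2}$, so its $\Gamma_4$ has size $N^{4-3/2}$ whenever $\mathcal A\ne0$.

## 5. Conclusion

The Taylor coefficients of the test loss carry exactly the information in the decks of the schedule. From this we showed that **a fixed shuffle can reproduce the learning curve of RR through sixth order and no further**.

Our results concern batch size one, and our constructions need $N$ to be a large power of two. Theorem 2 bounds each Taylor coefficient and makes no claim about the summed series. The order-7 obstruction uses the loss after the second epoch. If $M\ge3$ and only the final loss must match, Appendix F rules out order 8, and order 7 remains open.

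## References

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

Anonymous. A space-time approach to analyzing stochastic gradient descent. Manuscript, n.d.

Beneventano, P. On the trajectories of SGD without replacement. arXiv:2312.16143, 2023.

Beniamini, G., Lavee, N., and Linial, N. How balanced can permutations be? arXiv:2306.16954, 2023.

Bergeron, N. and Loday, J.-L. The symmetric operation in a free pre-Lie algebra is magmatic. *Proc. AMS*, 2011.

Cooper, J. and Petrarca, A. Symmetric and asymptotically symmetric permutations. Preprint, 2008.

De Sa, C., Ahle, T. D., Bulatov, Y., and Ré, C. Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

Krasikov, I. and Roditty, Y. On a reconstruction problem for sequences. *J. Combin. Theory A*, 1997.

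Lu, Y., Guo, W., and De Sa, C. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

Nguyen, L., Phan, D., and Kalagnanam, J. Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.

Niederreiter, H. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

Rajput, S., Lee, K., and Papailiopoulos, D. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

Rödl, V., Ruciński, A., and Szemerédi, E. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.*, 2006.

Shaw, L. and Whalley, P. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

Smith, S., Dherin, B., Barrett, D., and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Tenka, S. A perturbative analysis of stochastic descent. MIT thesis, 2020.

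## A. Derivation of the Key Lemma

Let $(U_ts)(\theta)=s(\theta-\eta\nabla l_{w_t}(\theta))$. Then $U_t=1-\eta X_{l_{w_t}}+O(\eta^2)$ and $l(\theta_T)=(U_1\cdots U_T\,l)(\theta_0)$. Expand, and group terms by the set of times at which a non-identity factor is chosen. For $k\ge1$,

$$[\eta^k]\,\mathcal L_w=(-1)^k\sum_{\operatorname{len}P=k}c_P(w)V_P+\sum_{\operatorname{len}P<k}c_P(w)V_{P,k}.\tag{1}$$

Here the $V$'s are functions of the landscape alone, and

$$V_P=\mathbb E\big(X_{l_{P(1)}}\cdots X_{l_{P(k)}}\,l\big)(\theta_0),$$

where $P(i)$ is the block containing $i$ and the blocks carry i.i.d. losses. So equal decks give equal coefficients. The converse follows by induction on $k$ from the next lemma.

**Lemma 1.** *The $V_P$ of length $k$ are linearly independent functions on convex landscapes in $\mathbb R^{k+1}$.*

*Proof.* Put $n=k+1$. For $\sigma\in S_n$ and variables $s_{ij}=s_{ji}$, define

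$$B_\sigma=\prod_{i<n}\ \sum_{j>i}s_{\sigma(i)\sigma(j)}.$$

Let $\sigma'$ be $\sigma$ with its last two entries exchanged. We claim that

$$\textstyle\sum_\sigma\gamma_\sigma B_\sigma\equiv0\quad\Longrightarrow\quad\gamma_\sigma+\gamma_{\sigma'}=0\ \text{ for all }\sigma.\tag{2}$$

This is related to the freeness theorem of Bergeron & Loday (2011); we prove it directly.

The case $n=2$ is clear. For $n\ge3$, grouping by $v=\sigma(1)$ gives $\sum_vr_vR_v=0$, where $r_v=\sum_{j\ne v}s_{vj}$ and $R_v$ involves no $s_{vj}$. Fix $v$ and substitute $s_{vj}=-\sum_{i\ne v,j}s_{ij}$. This kills every $r_j$ with $j\ne v$, leaves $R_v$ unchanged, and turns $r_v$ into the nonzero polynomial $-2\sum_{i<j;\ i,j\ne v}s_{ij}$. Hence $R_v=0$, and induction proves (2).

Now suppose $\sum_Pa_PV_P\equiv0$. Take $\theta_0=0$ and the convex random loss $\sum_{j=1}^nt_j\xi_je^{p_j\cdot\theta}$, with $t_j>0$ and $\xi$ random in $\{1,2\}^n$. The numbers $s_{ij}=p_i\cdot p_j$ for $i\ne j$ can be prescribed arbitrarily.

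Let $P^+$ be $P$ with the singleton $\{n\}$ added for the test loss. For a partition $Q$ of $[n]$, let $m_Q=\prod_{J\in Q}\mathbb E\prod_{j\in J}\xi_j$. The coefficient of $t_1\cdots t_n$ in our relation is

$$\sum_{\sigma,P}a_P\,m_{\sigma P^+}B_\sigma=0.$$

Multilinear monomials form a basis of the functions on $\{1,2\}^n$, so the moments $(\mathbb E\prod_{j\in J}\xi_j)_{J\neq\emptyset}$ fill an open set. The $m_Q$ are distinct monomials in these moments, so their coefficients vanish separately.

Apply (2), with $\sigma$ the identity, to the coefficient of $m_{P^+}$. It gives $2a_P=0$ if $k$ is a singleton of $P$, and $a_P=0$ otherwise. ∎

## B. Derivation of the Fourth-Order Term

Let $O_e$ be the product of the $U_t$ in epoch $e$, and let $\bar O$ be its average over all orders. Put $\sigma_e(u,v)=\operatorname{sgn}(x_e(v)-x_e(u))$ and $r_e(u)=\sum_v\sigma_e(u,v)$. Then $O_e-\bar O=\eta^2\Omega_e+O(\eta^3)$, where

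$$2\Omega_e=\sum_{u<v}\sigma_e(u,v)[X_{l_u},X_{l_v}]=\sum_ur_e(u)[Z_u,X_l]+\sum_{u<v}\sigma_e(u,v)[Z_u,Z_v].$$

Expand $O_1\cdots O_M$ around $\bar O^M$. Terms with exactly one factor $O_e-\bar O$ have mean zero, because the data are exchangeable and $\bar O$ is symmetric in them. Therefore

$$\mathcal L_\pi-\mathcal L_{\rm RR}=\eta^4\sum_{e<f}\mathbb E(\Omega_e\Omega_f\,l)(\theta_0)+O(\eta^5).$$

The $Z_u$ are independent and centered, so only products of identical commutators survive. Proposition 1 now follows from

$$\sum_ur_e(u)r_f(u)=\frac{N(N^2-1)}3\rho_{ef},\qquad\sum_{u<v}\sigma_e(u,v)\sigma_f(u,v)=\binom N2\tau_{ef}.$$

At a local minimum, any vector field $V$ satisfies $V^2l=V^\top(\nabla^2l)V\ge0$. Thus $\mathcal A,\mathcal B\ge0$. Both $(\rho_{ef})$ and $(\tau_{ef})$ are Gram matrices of unit vectors, so their sums over $e<f$ lie in $[-M/2,\binom M2]$. The two schemes of Corollary 1 attain these endpoints. ∎

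## C. The Obstruction at Order Seven

Consider the first two epochs, with positions $x$ and $y$. Ties then correspond to samples. Define $(N-1)\times(N-1)$ matrices

$$H_{ij}=\#\{u:x(u)<i,\ y(u)<j\},\qquad F_{ij}=H_{ij}-ij/N.$$

Let $\Pi$ be the orthogonal projection onto the all-ones vector $\mathbf 1$, and let $\Pi^\perp=I-\Pi$. In Frobenius norm, put

$$D=\|F\|^2-\|\Pi F\|^2-\|F\Pi\|^2=\|\Pi^\perp F\Pi^\perp\|^2-\|\Pi F\Pi\|^2.\tag{3}$$

**$D$ is an affine function of the 7-deck.** With $\bar x=N-1-x$ and $\bar y=N-1-y$,

$$\|H\|^2=\sum_{u,v}\min(\bar x(u),\bar x(v))\min(\bar y(u),\bar y(v)),$$

$$\|H\mathbf 1\|^2=\sum_{u,v}\min(\bar x(u),\bar x(v))\,\bar y(u)\,\bar y(v),$$

and symmetrically for $\|H^\top\mathbf 1\|^2$. These are sums over two ties, of degree at most 3. The cross terms with $ij/N$ are sums over one tie, of degree at most 4. The counting rule applies to all of them. It also shows that $\mathbf 1^\top F\mathbf 1$ is an affine function of the 4-deck.

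**$D$ has negative mean under RR.** Write $F=\sum_ua_{x(u)}a_{y(u)}^\top$, where $a_x(i)=1[x<i]-i/N$ and $\sum_xa_x=0$. For a uniform permutation this gives $\mathbb EF=0$ and

$$\mathbb E\,F_{ij}F_{i'j'}=\frac{K_{ii'}K_{jj'}}{N-1},\qquad K_{ii'}=\sum_xa_x(i)a_x(i')=\min(i,i')-\frac{ii'}N.$$

We have $\operatorname{tr}K=(N^2-1)/6$ and $\mathbf 1^\top K\mathbf 1=N(N^2-1)/12$. Hence $\operatorname{tr}\Pi K=N(N+1)/12$ and $\operatorname{tr}\Pi^\perp K=(N-2)(N+1)/12$, so

$$\mathbb ED=\frac{(\operatorname{tr}\Pi^\perp K)^2-(\operatorname{tr}\Pi K)^2}{N-1}=-\frac{(N+1)^2}{36}.$$

By the Key Lemma, a shuffle emulating RR through order 7 has $\mathbf 1^\top F\mathbf 1=0$ and $D<0$. The first equation gives $\Pi F\Pi=0$, and then (3) gives $D\ge0$. This contradiction proves Theorem 1(a). ∎

## D. Reduction by Binary Shifts

Let $N=2^m$. The *random shift* of $\pi$ replaces each $x_e$ by $x_e\oplus y_e$, where $\oplus$ is bitwise addition and the $y_e$ are independent and uniform.

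**Lemma 2.** *Suppose a finite $\mathbb F_2$-vector space $G$ acts on the samples so that $x_e(g\cdot u)=x_e(u)\oplus y_e(g)$, with each $y_e$ linear. Suppose that any $d-1$ or fewer of the $Mm$ bits of $(y_e)_e$ are linearly independent functionals on $G$. Then $\pi$ and its random shift have the same $d$-deck.*

*Proof.* Shifting by $(y_e(g))_e$ only relabels the samples, so it preserves the deck. Fix at most $d$ pairs (sample, epoch). The relative order of $k$ shifted positions depends on at most $k-1$ bits of the shift, namely those at which their binary expansions branch. So the pattern of these pairs depends on at most $d-1$ bits in total. For uniform $g$ these bits are independent and uniform. Sum over all sets of pairs. ∎

For $u\neq v$, let $C_e(u,v)$ be the set of samples whose epoch-$e$ positions lie in the smallest dyadic interval containing $x_e(u)$ and $x_e(v)$. Shifts preserve these sets. Summing over ordered pairs, define

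$$S_{ef}=\sum_{u\ne v}|C_e(u,v)|\,|C_f(u,v)|,\qquad W_{ef}=\sum_{u\ne v}|C_e(u,v)\cap C_f(u,v)|.$$

For each $u$ we have $\sum_{v\ne u}|C_e(u,v)|=\frac23(N^2-1)$.

**Lemma 3.** *The random shift of any shuffle has the 5-deck of RR. It has the 6-deck of RR if, for all $e<f$,*

$$S_{ef}=\tfrac49N(N-1)(N+1)^2,\qquad W_{ef}=\tfrac19N(N-1)(4N+10).\tag{4}$$

*Proof.* To compute $c_P$, split the positions of $P$ into consecutive runs of lengths $k_1,\dots,k_M$, with no block repeated within a run. Then sum, over injective labelings of the blocks by samples, the probability that each run appears in its stated order. This probability is a product $\prod_e(1/k_e!+\delta_e)$, and RR corresponds to all $\delta_e=0$.

Expand the product. We have $\delta_e=0$ when $k_e\le2$. A term with exactly one $\delta_e$ sums to zero over labelings, since $\delta_e$ sums to zero over the rearrangements of its run. This proves the first claim.

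At length 6 there remain sums of $\delta_e\delta_f$ over two labeled triples, where

$$\delta_e(u,v,t)=\tfrac14\,1[v\in C_e(u,t)]-\tfrac16.$$

Say the triples share $j$ blocks. Allow the unshared labels of one triple to coincide with those of the other. This adds only sums with larger $j$, so by downward induction it suffices to show that the relaxed sums vanish.

Put $\mu=\frac23(N+1)$. Summing $\delta_e$ over its middle entry gives $(|C_e|-\mu)/4$, evaluated at the remaining pair. Summing over an end entry gives $-(|C_e|-\mu)/8$. Summing over two entries gives zero.

- For $j\le1$, the relaxed sum is therefore zero.
- For $j=2$, it is a multiple of $S_{ef}-N(N-1)\mu^2$.
- For $j=3$ with the same middle entry, it is $\frac1{16}\big(W_{ef}-2N(N-1)-\frac49N(N-1)(N-2)\big)$.
- For $j=3$ with different middle entries, it is $-\frac12$ times the previous value. This is because $\delta_f$ is symmetric in its ends and sums to zero over the three choices of middle.

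All of these vanish under (4). ∎

*Proof of Proposition 2.* Let $G=\mathbb F_2^m$ act by translation. Any fixed nonempty set of rows of the $A_e$ sums to zero with probability at most $1/(N-1)$. Take a union bound over the at most $(Mm)^4$ sets of size at most 4, and apply Lemmas 2 and 3 to each initial run of epochs. ∎

*Necessity in Theorem 1(b).* In two epochs, the pattern $abcabc$ has RR mean $\binom N3/6$. Emulation through order 6 makes this an integer. For $N=2^m$ this forces $N\equiv1,2\pmod9$, that is, $m\equiv0,1\pmod6$. Order 5 is attainable for all large $m$ by Proposition 2. ∎

## E. Construction at Order Six

Fix $M$ and let $m\to\infty$ with $m\equiv0,1\pmod6$. Both targets in (4) are then integer multiples of $N$. We build a shuffle that satisfies (4) and the hypothesis of Lemma 2 with $d=6$. Both properties pass to initial runs of epochs, so this completes Theorem 1.

### E.1. A Symmetric Frame

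Write $N=nb$ with $n=q^2$ and $q=2^r$. Choose $r$ so that $\varepsilon=n/b$ lies in $(\varepsilon_0/16,\varepsilon_0]$, where $\varepsilon_0=1/(64M^2)$. Then $n\asymp b\asymp\sqrt N$ and $q\mid b$. Write $b=2^\ell$.

A sample is a pair $(c,\omega)$, with *cell* $c\in\mathbb F_q^2$ and $0\le\omega<b$. Choose distinct $\lambda_1,\dots,\lambda_M\in\mathbb F_q$ and set

$$\alpha_e(c)=R_e(c_1+\lambda_ec_2),\qquad\beta_e(c)=R'_e(c_2).$$

Here $R_e,R'_e:\mathbb F_q\to\mathbb F_2^r$ are uniformly random $\mathbb F_2$-linear bijections. Also draw uniform $\mathbb F_2$-linear maps $\Lambda_e:\mathbb F_q^2\to\mathbb F_2^\ell$, all independently. The pair $(\alpha_e,\beta_e)$ determines the cell, and so does $(\alpha_e,\alpha_f)$ for $e\ne f$.

Any nonempty set of the $Mm$ bits of $(\alpha_e,\Lambda_e,\beta_e)_e$ sums to zero with probability at most $1/(q-1)$. Since $q\gg(Mm)^5$, we can fix the maps so that no such set of size at most 5 does.

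A nonzero functional vanishes on $\gamma$ random vectors with probability $2^{-\gamma}$. So there is an additive subgroup $G\le\mathbb F_q^2$, with $|G|\le2(Mm)^5$, on which any five of the bits remain independent.

Call the $\nu=n/|G|$ cosets of $G$ *slots*. A *tile* is an $M$-epoch shuffle $\phi=(\phi_e)$ of $b$ samples. Put a tile $\phi^{c+G}$ in each slot, and define positions by concatenating bits, most significant first:

$$x_e(c,\omega)=\big(\alpha_e(c),\ z_e,\ \beta_e(c)\big),\qquad z_e=\phi_e^{c+G}(\omega)\oplus\Lambda_e(c).$$

Whatever the tiles, translation of cells by $G$ satisfies Lemma 2 with $d=6$.

### E.2. Tiles Contribute Additively

Let $s(k)=\frac23k(k^2-1)$, the sum of $|C(u,v)|$ over ordered pairs of $k$ samples. For fixed $e<f$, pairs of samples contribute as follows.

| Type of pair | To $S_{ef}$ | To $W_{ef}$ |
|---|---|---|
| $\alpha_e$ and $\alpha_f$ both differ | $q^2b^4s(q)^2$ | $b^3s(q)^2$ |
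| $\alpha_e$ agrees; $\alpha_f$ and $z_e$ differ | $q^3b\,s(q)s(b)$ | $q\,s(q)s(b)$ |
| $\alpha_e$ and $z_e$ agree; $\alpha_f$ differs | a multiple of $qb^2$, at most $n^3b^2$ | a multiple of $b$, at most $n^2b$ |
| Same cell | $n\sum_cS_{ef}(\phi^{c+G})$ | $\sum_cW_{ef}(\phi^{c+G})$ |

The middle two rows also occur with $e$ and $f$ exchanged. Each entry follows because $(\alpha_e,\alpha_f)$ are coordinates on cells and each cell contains each value of $z_e$ exactly once. In particular, the first three rows do not depend on the tiles. In the third row, each of at most $q^3$ ordered pairs of cells supplies $b$ equal terms.

The tile-independent totals are

$$S_0=\tfrac49(N^4-n^2b^4)+O(n^3b^2)\in N\mathbb Z,\qquad W_0=\tfrac49(N^3-nb^3)+O(n^2b)\in b\mathbb Z.$$

Thus (4) prescribes the sum over slots of the tiles' vectors $(S_{ef},W_{ef})$. The prescribed sum lies in $(b/|G|)\mathbb Z^2\subset256\,\mathbb Z^2$.

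Normalize a tile's vector as $v_{ef}=(S_{ef}/b^4-\frac49,\ W_{ef}/b^3-\frac49)$. Subtracting $S_0$ and $W_0$ from (4) shows that the prescribed average of $v_{ef}$ over slots is

$$\varepsilon\left(\tfrac49,\tfrac23\right)+o(1).\tag{5}$$

### E.3. Tiles for Coarse Adjustment

Fix a pair $e<f$ and $a\in\{0,\pm\frac14\}$. Draw $b$ points $\xi\in[0,1]^M$ from the density

$$1+a\big(4\cdot1[\xi_e,\xi_f\text{ lie in the same quarter}]-1\big),$$

and form a tile from their coordinatewise ranks. We claim that, almost surely,

$$v_{ef}\to\left(\frac{a^2}8,\ \frac{3a^2}{16}+\frac{a^3}{48}\right),\tag{6}$$

while the vectors of all other pairs tend to zero.

The density has uniform marginals, so the empirical law of the rescaled ranks converges to it. The statistics are averages of bounded, almost everywhere continuous kernels, so they converge too.

Condition on the quarters of the two or three points involved. Each limit then has the form $\mathbb E\,h(\mathbf I)h(\mathbf J)$, where $\mathbf I$ and $\mathbf J$ list those quarters in coordinates $e$ and $f$. The transition from $I_i$ to $J_i$ multiplies centered functions by $a$. So the limit is $\sum_ka^k\|h_k\|^2$, where $h_k$ is the degree-$k$ part of the Hoeffding decomposition of $h$.

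For $S$, the function $h=\kappa$ is the conditional mean length of the dyadic interval spanned by two points. It takes the values $1,\frac12,\frac16$ with probabilities $\frac12,\frac14,\frac14$. It has mean $\frac23$, variance $\frac18$, and no degree-1 part.

For $W$, the function $h$ is the conditional probability that a third point lies in that interval. It takes the values $1,\frac23,0$ with probabilities $\frac{10}{16},\frac1{16},\frac5{16}$. It has mean $\frac23$, variance $\frac5{24}$, and no degree-1 part. Its conditional means given two of the three quarters are $\kappa$, $1-\kappa/2$ and $1-\kappa/2$. Hence $\|h_2\|^2=\frac32\cdot\frac18=\frac3{16}$ and $\|h_3\|^2=\frac1{48}$.

This proves (6). Other pairs of coordinates are independent, which is the case $a=0$.

Fix tiles $\phi^0$ and $\phi^{ef,\pm}$ with these limits. The two limits for $a=\pm\frac14$ are linearly independent. Their sum is $\frac9{256}(\frac49,\frac23)$, which is parallel to (5).

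### E.4. Switches for Exact Adjustment

For $1\le i<\ell$, put $h=2^{i-1}$. Let $J_i$ be the order obtained from the identity order $I$ by exchanging the intervals $[h,2h)$ and $[2h,3h)$.

Number the first four intervals of length $h$ as $1,2,3,4$. The set $C(u,v)$ changes only for pairs of types $12$ and $34$, where it grows from size $2h$ to $4h$, and of types $13$ and $24$, where it shrinks from $4h$ to $2h$. It follows that

$$(S,W)(I,I)-(S,W)(I,J_i)=(16h^4,8h^3)=(16^i,8^i)=:g_i.$$

Also $(S,W)(J_i,J_i)=(S,W)(I,I)$.

An *$(e,f,i)$-switch* occupies two slots, whose tiles use $I$ in every epoch not mentioned below.

- When it is *off*, one tile uses $J_i$ in epoch $e$ and the other uses $J_i$ in epoch $f$.
- When it is *on*, the first tile uses $J_i$ in both epochs.

Turning it on adds $2g_i$ to the slot sum for the pair $(e,f)$ and changes no other pair's sum. Moreover,

$$2g_{i+1}-16g_i=(16^{i+1},0),\qquad32g_i-2g_{i+1}=(0,16\cdot8^i).$$

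Put $K=256M^2$. By expansion in bases 16 and 8, every vector of $256\,\mathbb Z^2$ with entries bounded in absolute value by $Kb^4$ and $Kb^3$ equals $\sum_ik_i\,2g_i$ for integers $|k_i|\le K'$. Here $K'$ depends only on $M$, and we take it to be a multiple of 256.

### E.5. Assembly

For each $(e,f,i)$, install $K'$ switches that are on and $K'$ that are off. These occupy $O(\log b)=o(\nu)$ slots.

Fill the other slots with $k_{ef}^\pm$ copies of each $\phi^{ef,\pm}$, using $\phi^0$ for the rest. The prescribed sums give a square linear system for the $k_{ef}^\pm$. By (6), its normalized matrix converges to an invertible block-diagonal matrix. By (5), its real solution is

$$k_{ef}^\pm=\left(\tfrac{256}9\varepsilon+o(1)\right)\nu.$$

For large $m$ these numbers are positive, and their total is below $\nu/2$.

Round each down to a multiple of 256. Every tile is now used a multiple of 256 times. So, for each pair of epochs, the remaining error lies in $256\,\mathbb Z^2$ and has entries bounded by $Kb^4$ and $Kb^3$. Toggling switches removes it exactly, and (4) holds. ∎

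## F. Derivation of Theorem 2

**Upper bound.** By (1), it suffices to match each $c_P$ of length $k$ to within $O(N^{k-3})$. By Möbius inversion we may instead match $n_P$, the number of sets of $k$ times whose pattern is $P$ or coarser.

Draw a uniform linear shuffle. Choose $d_N\to\infty$ with $(Mm)^{d_N}/(N-1)\le\frac12$. With probability at least $\frac12$, Lemma 2 applies with $d=d_N$, and we may then replace the shuffle by its random shift.

If $P$ has at most $k-3$ blocks, then $n_P=O(N^{k-3})$ for every shuffle. If $P$ has at most one non-singleton block, then $n_P$ is a sum over $u$ of a fixed function of $(x_e(u))_e$. This vector is uniform under both the random shift and RR, so the means agree.

There remains the case of two blocks of size two, with all other blocks singletons. Terms in which the two blocks carry the same sample agree as before. For the other terms, summing over the singleton times gives a polynomial of degree $k-4$ in $T$ and the four tied times. We obtain boundedly many sums, each with coefficient $O(N^{k-4})$, of the form

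$$\Phi=\sum_{u\ne v}\prod_eh_e(x_e(u),x_e(v)),\qquad h_e(x,x')=\operatorname{sgn}(x-x')^{\iota_e}\left(\frac xN\right)^{a_e}\left(\frac{x'}N\right)^{a_e'},$$

with $\iota_e\in\{0,1\}$. We must match each $\Phi$ to within $O(N)$.

Put $g_e(z)=\mathbb E_y\,h_e(y,y\oplus z)$, and let $\hat g_e$ be its Fourier coefficients on $\mathbb F_2^m$. Up to $O(N)$, the RR mean of $\Phi$ is $N^2\prod_e\hat g_e(0)$, and its mean under the random shift is

$$N\sum_z\prod_eg_e(A_ez)=N^2\sum_{\zeta:\ \sum_eA_e^\top\zeta_e=0}\ \prod_e\hat g_e(\zeta_e).$$

Each nonzero $\zeta$ meets the constraint with probability at most $1/(N-1)$. So the expected absolute difference is $O(N)\,(1+\prod_e\|\hat g_e\|_1)$.

These norms are bounded in $N$. Numbering bits from the most significant, $x/N=\sum_j2^{-j-1}(1-(-1)^{x_j})$ has Fourier $\ell^1$ norm at most 1. This settles $\iota_e=0$. For $\iota_e=1$, use

$$\operatorname{sgn}\big(y-(y\oplus z)\big)=-\sum_j1[\text{the leading bit of }z\text{ is }j]\,(-1)^{y_j}.$$

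Each indicator has norm 1. After averaging over $y$, the $j$th summand retains only polynomial terms that involve bit $j$, and these have total weight at most $(a_e+a'_e)2^{-j-1}$. Hence $\|\hat g_e\|_1\le(a_e+a_e')/2$.

Enumerate the countably many tuples of exponents. Apply Markov's inequality to the $i$th with failure probability $2^{-i-2}$. For each large $N$, some linear shuffle then satisfies all these bounds together with Lemma 2. This proves (a).

**Lower bound.** We adapt the squaring idea of Beniamini et al. (2023). Suppose $\Gamma_d=o(N^{d-3})$ for all $d\le8$ and all landscapes. By (1), Lemma 1 and induction, each $c_P$ of length $k\le8$ is within $o(N^{k-3})$ of its RR mean.

Let $Y=\sum_{\text{ties }s<t}st$, which is $O(N^3)$. The counting rule gives

$$Y(\pi)=\mathbb EY+o(N),\qquad Y(\pi)^2=\mathbb EY^2+o(N^5).$$

Together these imply $\operatorname{Var}Y=o(N^5)$ under RR.

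However, $Y$ equals a constant plus $\frac1{12}N(N^2-1)\sum_{e<f}\rho_{ef}$. Under RR the $\rho_{ef}$ are pairwise independent with variance $1/(N-1)$, so $\operatorname{Var}Y=\Theta(N^5)$. This contradiction proves (b).

Since $\operatorname{Var}Y>0$ for every $N\ge2$, the same two statistics also show that no shuffle matches even the final test loss of RR through order 8 on all landscapes. ∎
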